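\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\expect}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\pmin}{\underline{p}}

\begin{document}

\title{Trading Patience for Foresight in Renewable Energy Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much consumer patience is needed to make up for not knowing the future. A renewable plant faces arbitrary supply and market prices, and must serve every request within $D$ slots. It is compared with a clairvoyant plant that must serve within $d$ slots. Suppose requests per slot lie between $\epsilon\geq0$ and $a_{max}$, prices are at most $\gamma_{max}$, and the causal plant has a battery of capacity $C\geq0$. We show that the minimax excess cost per slot is
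\[
\frac{\gamma_{max}\,a_{max}^2\,d}{2\,(C+\epsilon D+a_{max}\sqrt{dD})}.
\]
This is exact in the limit where $d$, $D/d$ and the purchase capacity are large, and it holds within absolute constant factors under mild conditions. In particular, the familiar $O(1/D)$ tradeoff is impossible if demand can pause, and the optimal rate is then $1/\sqrt D$. The same formula holds for the $T$-slot lookahead metric of Lyapunov optimization. For requests with individual deadlines, we determine the optimal order of the excess cost when every deadline is stretched by a factor $k$. It does not grow with the number of deadline classes.
\end{abstract}

\section{Introduction}

A supplier of wind or solar energy has three ways to protect itself against volatile supply and prices: it can forecast, it can store energy, or it can ask its customers to wait. The third option was studied through dynamic programming by Papavasiliou and Oren \cite{pap}, and through Lyapunov optimization by Neely, Saber Tehrani and Dimakis \cite{source}. The algorithm of \cite{source} has worst case delay $O(V/\epsilon)$. On every sample path, its average cost is within $O(T/V)$ of an ideal policy that sees each frame of $T$ slots in advance.

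That guarantee has an unusual feature. The ideal policy must provide $\epsilon T$ units of energy per frame, even if nobody requests them. This condition comes from the virtual queue that enforces the deadline, and it looks like an artifact of the proof. Is it? More generally, what is a deadline worth, measured against foresight and against storage?

We use the model of \cite{source} with an optional battery. On slot $t\in\{0,1,\ldots\}$ the plant observes a supply $s(t)$, new requests $a(t)$, and a market price $\gamma(t)$. These are arbitrary, subject to:
\[
0\leq s(t)\leq s_{max},\ \ \epsilon\leq a(t)\leq a_{max},\ \ 0\leq\gamma(t)\leq\gamma_{max}.
\]
The \emph{floor} $\epsilon$ is known and may be zero. The plant draws $y(t)\in[0,s(t)+x_{max}]$ units of energy and pays $\gamma(t)(y(t)-s(t))^+$, where $x_{max}\geq a_{max}$. Let $A(t)$ and $Y(t)$ be the sums of $a$ and $y$ through slot $t$, taken as zero for $t<0$. The requests $a(t)$ must be served, in FIFO order, during slots $t+1,\ldots,t+D$. With an ideal, initially empty battery of capacity $C$, this means:
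\begin{equation}\label{eq:corridor}
A(t-D)\leq Y(t)\leq A(t-1)+C\quad\forall t.
\end{equation}

Let $\cost_N$ be the cost of the first $N$ slots. Let $\opt_N$ be the least cost over these slots for a clairvoyant plant that knows the entire sample path, has no battery, and has deadline $d\leq D$. The \emph{minimax regret} is:
\begin{equation}\label{eq:regret}
R=\inf\ \limsup_{N\to\infty}\ \sup\ \frac{\expect{\cost_N}-\opt_N}{N}.
\end{equation}
The infimum is over causal, possibly randomized, algorithms that satisfy (\ref{eq:corridor}) on all sample paths. The supremum is over sample paths. Our main result is:
\begin{equation}\label{eq:law}
R\sim\frac{\gamma_{max}a_{max}^2d}{2W},\qquad W=C+\epsilon D+a_{max}\sqrt{dD},
\end{equation}
as $d$, $D/d$ and $x_{max}/a_{max}$ tend to infinity, uniformly in $C$, $\epsilon$ and $s_{max}$. The two sides agree within absolute constant factors as soon as these three quantities are at least 2.

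Thus a deadline is worth a battery of size $\epsilon D+a_{max}\sqrt{dD}$. Guaranteed demand contributes linearly in $D$, while demand that may pause contributes only a square root. The $\epsilon$ condition of \cite{source} is therefore necessary: without it no algorithm has regret $O(1/D)$.

The lookahead metric comes from universal scheduling \cite{universal}. Upper bounds inversely proportional to battery size are known for i.i.d. models \cite{urgaonkar}\cite{qin} and for the lookahead metric \cite{lidong}. An upper bound of order $\sqrt{T/D}$ can also be extracted from \cite{source} by optimizing $\epsilon$, with a constant that grows with $s_{max}+x_{max}$. We know of no earlier converse for the time average lookahead tradeoff in this model. The closest is due to Liang and Modiano \cite{liang}, for networks without deadlines. They bound total regret plus final backlog from below by a multiple of the lookahead window. For a fixed window, this places no restriction on time averages.

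Other work uses different benchmarks. Competitive analyses of energy procurement \cite{chau}\cite{yang}\cite{osdm} give both plants the same resources and obtain multiplicative guarantees. Asgari and Neely \cite{asgari} study minimax regret for storage control against fixed classes of policies. Madjidian, Roozbehani and Dahleh \cite{madjidian} ask which batteries a collection of deferrable loads can emulate, which is a question of feasibility rather than cost.

Our proofs borrow several ideas. We use a quadratic Lyapunov function, as in \cite{source}\cite{universal}. Holding an inventory that is linear in price is familiar from market making \cite{kearns}. The converse uses a discrete form of the extremal martingale for the maximal inequality of Dubins and Schwarz \cite{dubins}, and its square root is related to the maximal variation of bounded martingales \cite{mertens}. All arguments are given in full.

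Section \ref{sec:alg} presents the algorithm and Section \ref{sec:converse} proves the converse. Section \ref{sec:frames} treats the exact metric of \cite{source} and adds pricing. Section \ref{sec:individual} treats individual deadlines.

\section{The Interleaved Allocation Algorithm}\label{sec:alg}

From now on we choose units so that $a_{max}=\gamma_{max}=1$. The term $O(1)$ denotes a quantity whose bound may depend on the system parameters, but not on the horizon or the sample path.

\subsection{Clearing a Slot at One Price}

We first reduce the supply, the market price and the purchase limit to a single price. On slot $t$ our algorithms form a \emph{bid curve} $q_t(p)\geq0$, continuous and non-increasing in $p\in[0,1]$. Writing $s=s(t)$ and $\gamma=\gamma(t)$, define the \emph{clearing price} $p(t)$ by the first case that applies:
\begin{enumerate}
\item If $q_t(0)\leq s$, take $p(t)=0$.
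\item If $q_t(\gamma)\leq s$, solve $q_t(p)=s$ in $[0,\gamma]$.
\item If $q_t(\gamma)\leq s+x_{max}$, take $p(t)=\gamma$.
\item If $q_t(1)\leq s+x_{max}$, solve $q_t(p)=s+x_{max}$ in $[\gamma,1]$.
\item Otherwise, take $p(t)=1$.
\end{enumerate}
The \emph{planned draw} is $\hat y(t)=q_t(p(t))$, with running sum $\hat Y(t)$. It exceeds $s+x_{max}$ only in case 5. The actual draw follows the plan as quickly as it can:
\begin{equation}\label{eq:follow}
Y(t)=\min[\,Y(t-1)+s(t)+x_{max},\ \hat Y(t)\,].
\end{equation}

\begin{lem}\label{lem:clear} (Clearing)
If $\hat Y$ satisfies (\ref{eq:corridor}), then so does $Y$. Further, for any draws $y^*(t)\in[0,s(t)+x_{max}]$ with total cost $\cost_N^*$:
\begin{equation}\label{eq:linear}
\cost_N-\cost_N^*\leq\sum_{t<N}p(t)\,[\hat y(t)-y^*(t)].
\end{equation}
\end{lem}
\begin{IEEEproof}
We have $Y\leq\hat Y$. The lower bound in (\ref{eq:corridor}) follows by induction from (\ref{eq:follow}), because $x_{max}\geq1$.

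Extend the cost of slot $t$ to the convex function $f_t$ on $[0,\infty)$ with slopes $0,\gamma,1$ and breakpoints $s$ and $s+x_{max}$. In all five cases $p(t)$ is a subgradient of $f_t$ at $\hat y(t)$, so:
\[
f_t(\hat y(t))-f_t(y^*(t))\leq p(t)[\hat y(t)-y^*(t)].
\]
We also have $f_t(y(t))\leq f_t(\hat y(t))+y(t)-\hat y(t)$. If $y(t)\geq\hat y(t)$, this holds because all slopes are at most 1. Otherwise $y(t)=s+x_{max}$ and it holds with equality. Sum both inequalities over $t<N$ and use $Y\leq\hat Y$.
\end{IEEEproof}

We call $p(t)$ times an amount drawn on slot $t$ the \emph{charge} for that draw. By (\ref{eq:linear}) it suffices to compare charges.

\subsection{The Bidding Queue}

Fix an integer $k\geq2$ and define:
\begin{equation}\label{eq:w}
H=\sqrt k-1,\qquad w=\frac Cd+\epsilon(k-1)+(1-\epsilon)H.
\end{equation}
Note that $w\geq C/d+H$. A \emph{bidding queue of size $\beta>0$} starts at level $u_{-1}=\beta C/d$ and runs in consecutive \emph{rounds} $r=0,1,\ldots$ of $d$ slots each:
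\begin{itemize}
\item At the start of round $r$, an input $b_r\in[0,\beta]$ is added to the level.
\item On every slot, the queue draws just enough to bring its level to at most $\beta w\,p(t)$.
\item On the last slot of round $r$, it makes a further \emph{forced} draw, if needed, to bring its level to at most $\beta(w-H)+F_r$. Here $F_r=b_{r-k+2}+\cdots+b_r$, with $b_j=0$ for $j<0$.
\end{itemize}
Its total draw on a slot is continuous and non-increasing in $p(t)$, and so defines a bid curve.

Let $u_r$ be the level at the end of round $r$. Let $K_r$ be the total charge of the queue in that round, and let $\pmin_r$ be the lowest clearing price in it. Define:
\[
\pi_r=\frac{u_{r-1}+b_r}{\beta w}.
\]
This is the price at which the queue values its newest input.

\begin{lem}\label{lem:queue} (Charge Bound)
For all prices, inputs, and $n\geq1$:
\begin{equation}\label{eq:charge}
\sum_{r<n}K_r\leq\sum_{r<n}b_r\Big(\pi_r-\frac1w\Big)+\frac{n\beta}{2w}+O(1).
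\end{equation}
Consequently, for any numbers $b_r^*\in[0,\beta]$:
\begin{equation}\label{eq:compare}
\sum_{r<n}K_r\leq\sum_{r<n}\big[b_r^*\pmin_r+(b_r-b_r^*)\pi_r\big]+\frac{n\beta}{2w}+O(1).
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The term $n\beta/(2w)$ is the same one that appears when no draw is ever forced. A forced draw can occur only after $k-1$ rounds with little input, and those rounds have enough slack to pay for it. This balance determines $H$.

\subsection{The Algorithm}

Take $k=\lfloor D/d\rfloor$ and create $d$ \emph{lanes}. Round $r$ of lane $i\in\{0,\ldots,d-1\}$ consists of slots $i+rd+1,\ldots,i+rd+d$, and receives the requests $a(i+rd)$. Thus a round is exactly the window in which the clairvoyant plant must serve that round's input.

Each lane has two bidding queues:
\begin{itemize}
\item A \emph{floor queue} of size $\epsilon$, with input $\epsilon$ in every round.
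\item An \emph{excess queue} of size $1-\epsilon$, with input $a(i+rd)-\epsilon$.
\end{itemize}
A queue of size zero is omitted, and a lane is idle before its first round. On every slot, add the bid curves of all queues, compute $p(t)$, update the levels, and draw according to (\ref{eq:follow}).

\begin{thm}\label{thm:upper} (Achievability)
Suppose $D\geq2d$ and $x_{max}\geq1$. On every sample path the algorithm satisfies (\ref{eq:corridor}), and:
\[
\cost_N\leq\opt_N+\frac{N}{2w}+O(1).
\]
\end{thm}

The algorithm is deterministic, and the regret bound $1/(2w)$ does not involve $s_{max}$ or $x_{max}$.

\subsection{Proof of Theorem \ref{thm:upper}}

The cumulative planned draw of a lane equals $C/d$, plus its inputs so far, minus its two levels. Levels are non-negative, so $\hat Y(t)\leq A(t-1)+C$.

At the end of round $r\geq k-1$, the floor queue has level at most $\epsilon w$. With $F_r$ referring to the excess queue, the two levels sum to at most:
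\[
\epsilon w+(1-\epsilon)(w-H)+F_r=\frac Cd+\epsilon(k-1)+F_r.
\]
This is $C/d$ plus the lane's inputs in rounds $r-k+2,\ldots,r$. Hence its planned draws cover all inputs through round $r-k+1$. Each request is therefore covered within $kd\leq D$ slots, and Lemma \ref{lem:clear} gives (\ref{eq:corridor}).

Apply (\ref{eq:compare}) with $b_r^*=b_r$ to each queue, over the rounds it completes before slot $N$. The clairvoyant plant serves the input of each such round during that round. Its total charge is thus at least the sum of all the terms $b_r\pmin_r$. Each of the $d$ lanes completes at most $N/d$ rounds, and its two sizes sum to 1. The terms $n\beta/(2w)$ therefore total at most $N/(2w)$. Unfinished rounds contribute $O(1)$, and (\ref{eq:linear}) completes the proof. \hfill$\blacksquare$

\section{A Matching Converse}\label{sec:converse}

In our units, $W=C+\epsilon D+\sqrt{dD}$.

\begin{thm}\label{thm:law} (Minimax Regret)
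Let $C\geq0$, $\epsilon\in[0,1]$ and $s_{max}\geq0$.

a) If $d$, $D/d$ and $x_{max}$ are all at least 2, then:
\[
\frac{d}{120W}\leq R\leq\frac{6d}{W}.
\]

b) As $\min[d,D/d,x_{max}]\to\infty$, we have $RW/d\to1/2$, uniformly in $C$, $\epsilon$ and $s_{max}$.
\end{thm}

The idea is that foresight can profit from martingale price moves, while a causal plant cannot. A bounded price can make only a limited amount of such moves before it must be reset downwards. The causal plant does profit from a reset, in proportion to its backlog and empty battery space. We therefore precede each reset by a pause in demand, during which the deadline drains the backlog.

\subsection{The Random Sample Path}

Fix $S\geq0$ and an integer $I\geq d$. Fix positive integers $m,M,g,\ell$ with:
\begin{equation}\label{eq:params}
2\leq m\leq M+1,\quad g+M\ell\leq d,\quad g\leq(x_{max}-1)\ell.
\end{equation}
Define:
\begin{align*}
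&W_0=S+\sqrt{dI},\qquad\theta=S/W_0,\\
&\kappa=\sqrt{(1-1/m)\big(1-(1-1/m)^M\big)},\qquad\eta=g\kappa/d,\\
&\lambda=\frac{\eta^2}{1+4M\eta\sqrt{d/I}},\qquad\rho=\frac{\lambda d}{2W_0}.
\end{align*}

A \emph{frame} has $d$ slots. The price stays at its opening value for $g$ slots. It then makes up to $M$ moves, holding each new value for $\ell$ slots. Each move is independently $-h$ with probability $1-1/m$, and $+(m-1)h$ with probability $1/m$. After the first upward move, or after $M$ moves, the price is constant for the rest of the frame.

Each move has mean zero and variance $(m-1)h^2$. The expected number of moves is $\mu=m(1-(1-1/m)^M)\geq1$. Hence the price change over a frame has mean zero and variance $\delta^2=\mu(m-1)h^2$. The opening price exceeds the lowest price of the frame by an expected amount:
\begin{equation}\label{eq:dip}
h\mu(1-1/m)=\kappa\delta.
\end{equation}
Choose $h$ so that $\delta=2\rho/\eta$, and put $\nu=Mh$. The price stays within $\nu$ of its opening value. Since $h\leq\delta$ and $1-\theta=\sqrt{dI}/W_0$:
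\begin{equation}\label{eq:nu}
\frac{4\nu}{1-\theta}\leq\frac{4M\lambda}{\eta}\sqrt{\frac dI}=1-\frac{\lambda}{\eta^2}<1.
\end{equation}

The sample path has $s(t)=0$. From slot 1 onward it consists of independent \emph{cycles}, and $\gamma(0)=\gamma(1)$. The first frame of a cycle opens at price $\max[\theta,\nu]$. If a frame closes at a price $p\leq1-\nu$, the next frame opens at $\max[p,\nu]$. Otherwise the price stays at $p$ for a \emph{pause} of $I$ slots, and the cycle ends. By (\ref{eq:nu}) all opening prices lie in $[\nu,1-\nu]$, so all prices lie in $[0,1]$.

Let $b(t)=1$ during frames and $b(t)=\epsilon$ during pauses, and set $a(t)=b(t+1)$. Note that $a(t)$ is determined by the prices up to slot $t$. Finally, define:
\[
P(t)=C+A(t-1)-Y(t).
\]

\begin{lem}\label{lem:lower} (Regret on the Random Path)
Suppose a causal algorithm keeps $P(t)$ non-negative and uniformly bounded, with $P(t)\leq S$ on the last slot of every pause. Then:
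\[
\liminf_{N\to\infty}\frac1N\expect{\cost_N-\opt_N}\geq\rho.
\]
\end{lem}
\begin{IEEEproof}
We compare both plants with immediate service, which costs $\sum_t\gamma(t)b(t)$. Since $y(t)=b(t)+P(t-1)-P(t)$, summation by parts over $1\leq t<N$ gives:
\[
\cost_N=\sum_t\gamma(t)b(t)+\sum_tP(t)[\gamma(t+1)-\gamma(t)]+O(1).
\]
There are three kinds of price change. Moves within a frame have mean zero given everything that determines $P(t)$. Changes between frames of a cycle are non-negative. The change at the end of a cycle is at least $-(1-\theta)$, and there $P(t)\leq S$. So the expected saving of the algorithm is at most $S(1-\theta)$ per cycle.

The clairvoyant plant can serve $b(t)$ on slot $t$, with one exception. When the price in a frame falls below its opening value, it spreads the first $g$ units of that frame over $\ell$ slots at the lowest price. This is feasible by (\ref{eq:params}). By (\ref{eq:dip}), its expected saving per frame is $g\kappa\delta=2\rho d$.

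Let $J$ be the number of frames in a cycle. It has finite mean, since a sufficiently long run of frames that begin with an upward move triggers the pause. Let $\psi(p)=((p-\nu)^+)^2$. Raising the price to $\nu$ does not change $\psi$. If a frame opens at $p\geq\nu$ and closes at $p'$, then:
\[
\expect{\psi(p')\mid p}\leq\expect{(p'-\nu)^2\mid p}=\psi(p)+\delta^2.
\]
Over a cycle, $\psi$ starts at no more than $\theta^2$ and ends above $(1-2\nu)^2$. Optional stopping and (\ref{eq:nu}) give:
\[
\delta^2\expect{J}\geq1-\theta^2-4\nu\geq(1-\theta^2)\lambda/\eta^2.
\]
Substituting the values of $\delta$ and $\rho$, and using $\lambda\leq1$:
\begin{align*}
\rho d\,\expect{J}\geq\frac{W_0(1-\theta^2)}2&=S(1-\theta)+\frac{dI}{2W_0}\\
&\geq S(1-\theta)+\rho I.
\end{align*}
By Wald's identity, the expected difference in savings per cycle is therefore at least:
\[
2\rho d\,\expect{J}-S(1-\theta)\geq\rho\,(d\,\expect{J}+I).
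\]
The last factor is the expected cycle length. The result follows from the renewal reward theorem, applied to the clairvoyant savings and to the number of cycles.
\end{IEEEproof}

If $d\geq2$ and $x_{max}\geq2$, we can take $m=2$, $M=1$, $g=\lfloor d/2\rfloor$ and $\ell=\lceil d/2\rceil$. Then $\eta\geq1/6$ and $\lambda\geq\eta^2/(1+4\eta)\geq1/60$, so:
\begin{equation}\label{eq:crude}
\rho\geq\frac{d}{120(S+\sqrt{dI})}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:law}}

By (\ref{eq:corridor}), every feasible algorithm has:
\[
0\leq P(t)\leq C+A(t-1)-A(t-D).
\]
Thus Lemma \ref{lem:lower} applies with $I=D$ and $S=C+\epsilon D$, and gives $R\geq\lambda d/(2W)$.

The lower bound in (a) is (\ref{eq:crude}). For (b), fix $m$ and take $M=m^2$, $\ell=\lceil d/(x_{max}-1)\rceil$ and $g=d-M\ell$. In the stated limit $g/d\to1$ and $\lambda\to\kappa^2$. Neither depends on $C$, $\epsilon$ or $s_{max}$, and $\kappa\to1$ as $m\to\infty$.

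For the upper bounds, Theorem \ref{thm:upper} gives $R\leq1/(2w)$, where $w=C/d+\epsilon k+(1-\epsilon)\sqrt k-1$. We have $W/d-w\leq3+\epsilon\sqrt k$ and $W/d\geq\max[\sqrt k,\epsilon k]$. Hence $w\geq(1-4/\sqrt k)W/d$, which proves (b).

Finally, $\epsilon k+(1-\epsilon)\sqrt k\geq\max[\epsilon k,\sqrt k]$ and $k\geq D/(2d)$, so $w\geq W/(4d)-1$. This proves (a) if $W/d\geq6$. Otherwise use $R\leq1$, which immediate service achieves. \hfill$\blacksquare$

\section{Frame Lookahead and Pricing}\label{sec:frames}

\subsection{The $T$-Slot Lookahead Metric}

In the metric of \cite{source}, requests have no floor, so $0\leq a(t)\leq1$. The parameter $\epsilon\in[0,1]$ constrains the benchmark instead. Time is cut into frames of $T$ slots, and $A_r$ denotes the total requests in frame $r$. In that frame the benchmark draws at least $\max[A_r,\epsilon T]$ at minimum cost, with full knowledge of the frame. Define $R_T$ as in (\ref{eq:regret}) with this benchmark, for $N$ a multiple of $T$.

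\begin{thm}\label{thm:frames} (Optimal Universal Scheduling)
Let $D\geq3T$, and define $w$ by (\ref{eq:w}) with $d=T$ and $k=\lfloor D/T\rfloor-1$. Then $R_T\leq1/(2w)$. As $\min[T,D/T,x_{max}]\to\infty$, uniformly in the other parameters:
\[
R_T\sim\frac{T}{2(C+\epsilon D+\sqrt{TD})}.
\]
\end{thm}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

For comparison, Theorem 3 of \cite{source} has $C=0$ and gives a gap $BT/V$ with deadline $D>2V/\epsilon$, where $B=(s_{max}+x_{max})^2+1/2$. That bound exceeds $2BT/(\epsilon D)$. For large $D/T$ ours is smaller by a factor of at least $4B\geq6$. This factor is about 33 for the parameter values simulated in \cite{source}.

\subsection{Pricing}

Return to the clairvoyant benchmark with deadline $d$, and let $\epsilon<1$. On slot $t$ the plant now observes a closed interval $\mathcal A_t\subseteq[\epsilon,1]$ and a continuous concave revenue function $\Phi_t$. It chooses $a(t)\in\mathcal A_t$ and earns $\Phi_t(a(t))$. This covers the pricing problem of \cite{source} when demand responds deterministically to price and revenue is concave in the quantity sold. The clairvoyant plant chooses its own quantities $a^*(t)$.

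Run the algorithm of Section \ref{sec:alg}. After clearing slot $t$, let $u$ be the level of the excess queue in lane $t\bmod d$, and choose $a(t)\in\mathcal A_t$ to maximize:
\[
\Phi_t(a)-\frac{(u+a-\epsilon)^2}{2(1-\epsilon)w}.
\]

\begin{thm}\label{thm:pricing} (Profit)
Under the assumptions of Theorem \ref{thm:upper}, all deadlines are met, and the profit over $N$ slots is at least the clairvoyant profit minus $N/(2w)+O(1)$. Theorem \ref{thm:law} also holds for the minimax regret in profit.
\end{thm}
\begin{IEEEproof}
Feasibility is unchanged. Let $r$ be the round that receives $a(t)$, with $b_r=a(t)-\epsilon$ and $b_r^*=a^*(t)-\epsilon$. Concavity and the optimality of $a(t)$ give:
\[
\Phi_t(a^*(t))-\Phi_t(a(t))\leq\pi_r(b_r^*-b_r).
\]
This cancels the term $(b_r-b_r^*)\pi_r$ in (\ref{eq:compare}). For unfinished rounds it contributes $O(1)$, since $\pi_r\leq1+1/w$. The rest is the proof of Theorem \ref{thm:upper}. The converse applies because each $\mathcal A_t$ can be a single point.
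\end{IEEEproof}

\section{Individual Deadlines}\label{sec:individual}

Now let $C=\epsilon=0$. Finitely many requests arrive on each slot, with total size at most 1. Request $j$ announces an integer $d_j\in[1,d_{max}]$. The clairvoyant plant must serve it within $d_j$ slots, and the causal plant within $kd_j$ slots, for an integer $k\geq3$. Requests are divisible and can be served in any order. Let $R^{(k)}$ be the minimax regret, and let $\xi=x_{max}-1\geq0$ be the \emph{spare capacity}.

One queue per deadline class, as suggested in \cite{source}, leads to bounds with one error term per class. We avoid this by keeping one queue per \emph{expiry slot}. Fix $V\in(0,\xi]$:
\begin{itemize}
\item A request $j$ arriving on slot $t$ is cut into equal pieces, one for each integer $L$ with $kd_j/2<L-t\leq kd_j$. The piece for $L$ joins \emph{pool $L$} at the start of slot $t+1$.
\item On each slot, every pool draws just enough to bring its level to at most $Vp(t)$.
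\item On slot $L$, pool $L$ also draws whatever remains.
\end{itemize}
The clearing price is computed from the sum of these bid curves.

\begin{thm}\label{thm:individual} (Stretched Deadlines)

a) The pool algorithm meets all deadlines. For every $d_{max}$, its regret is at most:
\[
\frac{4}{(k-2)V}+\frac V2.
\]

b) If $d_{max}\geq k$, then, with absolute implied constants and $1/0=\infty$:
\[
R^{(k)}=\Theta\Big(\min\Big[1,\ \frac1{\sqrt k}+\frac1{\xi k}\Big]\Big).
\]
\end{thm}
\begin{IEEEproof}
See Appendix C.
\end{IEEEproof}

So an arbitrary mixture of deadlines has the same order of regret as a single deadline, provided the spare capacity is at least of order $1/\sqrt k$. This proviso is needed. With $x_{max}=a_{max}$, Theorem \ref{thm:upper} gives vanishing regret for a common deadline, whereas for individual deadlines the regret stays bounded away from zero as $k$ grows.

\section{Conclusions}

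On arbitrary sample paths, storage and patience offset a lack of foresight through the single quantity $C+\epsilon D+a_{max}\sqrt{dD}$. An interleaved threshold algorithm attains the optimal leading constant, with or without pricing. The minimum service condition in \cite{source} is what separates a $1/D$ tradeoff from a $1/\sqrt D$ tradeoff. Our results give only the order of the regret when $d$ or $x_{max}/a_{max}$ is fixed, and when deadlines are individual. The exact constants in those cases remain open.

\section*{Appendix A -- Proof of Lemma \ref{lem:queue}}

By scaling, assume $\beta=1$. The level before the forced draw of round $r$ is $v_r=\min[u_{r-1}+b_r,\,w\pmin_r]$, and the level after it is $u_r=\min[v_r,\,w-H+F_r]$.

Lowering the level from $u$ to $wp$ at price $p$ has charge $p(u-wp)\leq(u^2-(wp)^2)/(2w)$. The forced draw has charge at most:
\[
v_r-u_r=\frac{v_r^2-u_r^2+e_r}{2w},
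\]
where $e_r=(w-u_r)^2-(w-v_r)^2\geq0$. Adding the charges in the round:
\begin{align*}
2wK_r&\leq(u_{r-1}+b_r)^2-u_r^2+e_r\\
&=u_{r-1}^2-u_r^2+2wb_r\pi_r-b_r^2+e_r.
\end{align*}
Since $(1-b_r)^2-b_r^2=1-2b_r$, inequality (\ref{eq:charge}) follows once we show:
\begin{equation}\label{eq:slack}
\sum_{r<n}e_r\leq\sum_{r<n}(1-b_r)^2+O(1).
\end{equation}

Rounds $r<k-1$ contribute $O(1)$, so consider $r\geq k-1$. Let $\phi(z)=((H-z)^+)^2$, which is convex and non-increasing. If $e_r>0$, then $u_r=w-H+F_r<v_r\leq w$, and so $F_r<H$. Also:
\[
v_r\leq u_{r-1}+b_r\leq w-H+F_r+b_{r-k+1}.
\]
It follows that:
\begin{equation}\label{eq:er}
e_r\leq\phi(F_r)-\phi(F_r+b_{r-k+1}),
\end{equation}
and this is also true when $e_r=0$.

Working from left to right, cover the rounds $r\in[k-1,n)$ that have $e_r>0$ by disjoint blocks $\{j,\ldots,j+k-1\}$, each starting at a round with $e_j>0$. Fix one block. For $j-1\leq r\leq j+k-1$, put $G_r=b_{r-k+2}+\cdots+b_j$, so that $G_{j+k-1}=0$. For $r$ in the block, $G_r\leq F_r$ and $G_{r-1}=G_r+b_{r-k+1}$. By convexity, (\ref{eq:er}) gives:
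\[
e_r\leq\phi(G_r)-\phi(G_{r-1}).
\]
These bounds are non-negative and telescope. The block therefore contributes at most $\phi(0)=H^2$ to the left side of (\ref{eq:slack}).

On the other hand, $F_j<H$ and $(H+1)^2=k$, so:
\[
\sum_{r=j-k+2}^{j}(1-b_r)^2\geq k-1-2F_j>k-1-2H=H^2.
\]
These index ranges lie in $[0,n)$ and are disjoint for different blocks. This proves (\ref{eq:slack}), and hence (\ref{eq:charge}).

To obtain (\ref{eq:compare}), use $\pmin_r\geq u_r/w$ and $0\leq b_r^*\leq1$:
\[
b_r^*(\pi_r-\pmin_r)\leq(\pi_r-\pmin_r)^+\leq\frac{u_{r-1}+b_r-u_r}{w}.
\]
Summing gives $\sum_rb_r^*(\pi_r-\pmin_r)\leq\sum_rb_r/w+O(1)$. Substitute this into (\ref{eq:charge}). \hfill$\blacksquare$

\section*{Appendix B -- Proof of Theorem \ref{thm:frames}}

At the end of frame $r$, add dummy requests to its slots so that its total becomes $\tilde A_r=\max[A_r,\epsilon T]$, keeping each slot's total at most 1. Let $\tilde A(t)$ be the padded cumulative process.

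Use a single lane whose round $r$ is frame $r+1$. Its queues have sizes $\epsilon T$ and $(1-\epsilon)T$, and inputs $\epsilon T$ and $\tilde A_r-\epsilon T$. Their initial levels sum to $C$. As in Theorem \ref{thm:upper}, the requests of frame $r$ are covered by the end of frame $r+k$. Since $(k+1)T\leq D$, the resulting $Y$ satisfies (\ref{eq:corridor}) with $\tilde A$ in place of $A$.

For either queue and $r\geq1$, we have:
\[
\pi_r-1/w\leq u_{r-1}/(\beta w)\leq\pmin_{r-1}.
\]
Here $\pmin_{r-1}$ is the lowest clearing price in frame $r$. The benchmark's charge in that frame is at least $\tilde A_r\pmin_{r-1}$. Hence (\ref{eq:charge}) and (\ref{eq:linear}) bound the excess cost by $N/(2w)+O(1)$.

To remove the dummy requests, draw according to:
\[
Y'(t)=\min[\,Y'(t-1)+y(t),\ A(t-1)+C\,].
\]
This costs no more, and it satisfies the upper bound in (\ref{eq:corridor}). If the second term has not attained the minimum by slot $t$, then $Y'(t)=Y(t)\geq A(t-D)$. Otherwise let $\tau\leq t$ be the last slot on which it did. Then:
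\begin{align*}
Y'(t)&=A(\tau-1)+C+Y(t)-Y(\tau)\\
&\geq A(\tau-1)+(\tilde A(t-D)-\tilde A(\tau-1))^+\\
&\geq A(t-D).
\end{align*}
Thus $R_T\leq1/(2w)$. The asymptotic form of $w$ follows as in Theorem \ref{thm:law}.

For the converse, use the random path with $d=T$, $S=C+\epsilon D$ and $I=T\lceil D/T\rceil$. Start it on slot 0, so that its frames align with those of the metric. Set $a(t)=b(t)$ and $P(t)=C+A(t)-Y(t)$. We still have $y(t)=b(t)+P(t-1)-P(t)$ and $P(t)\geq0$, and $P(t)\leq S$ at the end of each pause. The comparison schedule in Lemma \ref{lem:lower} draws exactly $A_r\geq\epsilon T$ in frame $r$, so the benchmark can use it. The proof of that lemma therefore applies. Since $I/D\to1$, the parameter choice of Theorem \ref{thm:law}(b) completes the proof. \hfill$\blacksquare$

\section*{Appendix C -- Proof of Theorem \ref{thm:individual}}

\emph{Part (a).} Every pool ends every slot at level at most $V$. At most one unit joins the pools on a slot, and at most one pool expires. So $q_t(1)\leq1+V\leq x_{max}$. Case 5 of the clearing rule never occurs, $y=\hat y$, and all deadlines are met.

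To bound the charge over $N$ slots, continue the path with no new requests until all pools expire. This can only increase the charge. Fix a pool $L$. On slot $\sigma\leq L$, let $b(\sigma)$ be its input, $z(\sigma)$ its draw, and $u(\sigma)$ its resulting level, with the final draw at expiry excluded. Put $\pi(\sigma)=(u(\sigma-1)+b(\sigma))/V$. As in Appendix A, the total charge of the pool is at most:
\begin{multline*}
\sum_{\sigma\leq L}\frac{(u(\sigma-1)+b(\sigma))^2-u(\sigma)^2}{2V}+u(L)\\
\leq\sum_{\sigma\leq L}b(\sigma)\pi(\sigma)+\frac V2,
\end{multline*}
where we used $u(L)-u(L)^2/(2V)\leq V/2$.

Consider a piece of a request $j$ that arrived on slot $t$. Its clairvoyant window $\mathcal W_j=\{t+1,\ldots,t+d_j\}$ ends before $L$. For every $\tau\in\mathcal W_j$:
\[
Vp(\tau)\geq u(\tau)\geq V\pi(t+1)-\sum_{\sigma\in\mathcal W_j}z(\sigma).
\]
Multiply by the size of the piece and sum over pieces. The charge of the pool exceeds the charge for serving each piece at the lowest price in its window by at most:
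\begin{equation}\label{eq:pool}
\frac1V\sum_{\sigma\leq L}z(\sigma)E_L(\sigma)+\frac V2.
\end{equation}
Here $E_L(\sigma)$ is the total size of the pieces assigned to pool $L$ whose window contains $\sigma$.

We claim that $E_L(\sigma)\leq4/(k-2)$. Put $n=L-\sigma$. A piece counted in $E_L(\sigma)$ arrived on a slot $\sigma-v$ with $1\leq v\leq d_j$, and:
\[
kv/2\leq kd_j/2<n+v\leq kd_j.
\]
The first two inequalities give $v<2n/(k-2)$, which forces $n>0$. The last shows that the piece is a fraction $1/\lceil kd_j/2\rceil\leq2/n$ of its request. So fewer than $2n/(k-2)$ arrival slots contribute, each by at most $2/n$. This proves the claim.

Now sum (\ref{eq:pool}) over the at most $N+kd_{max}$ pools. Their draws total at most $N$. Requests whose windows extend beyond the horizon have total size at most $d_{max}$. Every other request is charged to the clairvoyant plant at no less than the lowest price in its window. Part (a) now follows from (\ref{eq:linear}).

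\emph{Part (b).} For the upper bound, take $V=\min[\xi,\sqrt{8/(k-2)}]$, or use immediate service, whose regret is at most 1.

For the lower bound, use the random path of Section \ref{sec:converse} with $d_j=d=k$ for all requests and with all request sizes halved. Measured in half units, frames have one unit of requests per slot and the capacity is at least 2. Thus Lemma \ref{lem:lower} and (\ref{eq:crude}) apply in half units. The causal deadline is $k^2$, so we can take $I=k^2$ and $S=0$. This gives:
\[
R^{(k)}\geq\frac1{240\sqrt k}.
\]

Next, a feasible algorithm must keep its backlog $A(t)-Y(t)$ at most $\xi k^2+k$ on this path, in the original units. Indeed, after any slot $t$ the path could continue with no supply, and with unit requests having $d_j=1$ on each of the next $k^2-k$ slots. These requests and the whole backlog would be due by slot $t+k^2$, and only $(1+\xi)k^2$ units can be drawn in that time. We can therefore also take $I=k$ and, in half units, $S=2\xi k^2+2k$. This gives:
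\[
R^{(k)}\geq\frac1{240(2\xi k+3)}.
\]
The two lower bounds together prove (b). \hfill$\blacksquare$

\end{document}
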